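# What Should a College Be Required to See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Dessein, Frankel, and Kartik, a college pays $\delta$ times society's disagreement with its admission decisions, and it hides information to pay less. I ask what society should require it to see. Society knows the college's preferences and can mandate any signal, but cannot stop the college from publicly learning more. Full disclosure is often not the answer. When information can be tailored to applicants' observables, I solve the problem for every bounded distribution: the optimal mandate can double effective pressure, and no mandate does more. When all applicants get the same signal and observables are independent and uniform, the optimal mandate is, under a slope condition, a single composite score. It puts weight $\sqrt{\delta/(1+\delta)}$ on society's valuation, where a fully informed college would put $\delta/(1+\delta)$. This weight does not depend on the distribution of applicants, and for regular distributions the slope condition is also necessary.

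## 1. Introduction

Critics of test-optional admissions have an obvious remedy: make colleges look at the scores. Dessein, Frankel, and Kartik (2025), hereafter DFK, supply a rationale. Their college bears a cost whenever society, reading the same application, would have decided differently. Hiding information lowers that cost. Society is weakly harmed when the college goes test optional with flexible imputation, and in DFK's analysis of affirmative action it prefers test mandatory to test blind in either legal regime. It is tempting to conclude that a college is most accountable when it must look at everything.

This paper asks whether that is so. Society chooses a *mandate*, a signal about applicants that the college must observe. The college may add any further information, and it is judged on everything it sees. Since the college can always choose full disclosure, a weaker mandate only gives it more options. Nevertheless, society can gain from giving it those options.

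The reason is that a college under pressure values ignorance. If the mandate pools the right students, the college can pick out its favorites only by exposing itself to further criticism. It therefore gives up some favoritism in order to keep the pool intact.

I solve society's problem in the two settings that DFK use, allowing more than a test score to be hidden. In the first, information can be tailored to a student's observable characteristics. Proposition 1 gives the optimal mandate and its value in closed form, for any bounded distribution. The mandate discloses everything about students on whom the two parties agree and pools the rest. The college then admits as if it were fully informed and faced pressure between $\delta$ and $2\delta$. Full disclosure is optimal only if the college errs in at most one direction, or if doubling pressure would make no difference. DFK's baseline, with a single hidden score, is a case of one-directional error.

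In the second setting, the same signal is used for everyone, and an independent observable is uniformly distributed. Here a fully informed college puts weight $\delta/(1+\delta)$ on society's valuation of a student and the rest on its own. Proposition 2 shows that, under a slope condition on one regression function, society should mandate a composite score whose weight is the *square root* of that number. Suppose society cares only about test scores, while the college gives athletes a bonus. At $\delta=0.1$, requiring the test cuts the bonus by 9 percent. Requiring the composite cuts it by 30 percent, although the college remains free to find out who the athletes are.

Section 5 shows that the square root does not rest on uniformity. With a continuous positive density of observables and a density of valuations, weak pressure is worth order $\sqrt\delta$ to society under the best mandates, against order $\delta$ under full disclosure. That section also compares mandates with bans.

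**Related literature.** The payoffs are DFK's, as is the observation that pooling reduces disagreement. Their society either makes no choice or decides whether to ban one characteristic. Liang, Lu, Mu, and Okumura (2024), Ichihashi (2019), and Lipnowski, Mathevet, and Wei (2020) study designers who cap an agent's information. My designer sets a floor. Prat (2005) shows that transparency can be harmful through career concerns, and Cheung and Wang (2026) study scrutiny with hindsight. Neither force is present here.

The closest formal work is on persuading a party who can add information. Matysková and Montes (2023) show that a sender can restrict attention to beliefs at which the receiver learns nothing more, and Terstiege and Wasser (2020) use a similar reduction for a regulator facing a seller. Lemma 1 is that idea. In my problem the cost of information is its value to the critic, a measure of the kind studied by Frankel and Kamenica (2019).

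The second setting is a constrained version of the two-dimensional persuasion problem of Rayo and Segal (2010). Without the constraint, linear signals are optimal for Gaussian priors (Tamura 2018). More generally, Dworczak and Kolotilin (2024) show that, on a convex support with nonempty interior, a linear signal is optimal exactly when its posterior means lie on a line with a particular slope. My upper bound uses a price function of the form they derive. What is new is that the college's incentives determine the weights, and the knife-edge condition becomes an inequality. One linear score is therefore optimal across a large nonparametric class of priors.

## 2. An Illustrative Example

Half of the applicants are fencers, to borrow DFK's illustration. Scores $t$ are uniform on $[0,100]$ in each group. Society values an admission at $s=t-50$. The college values it at $s+30$ for a fencer and $s-30$ for anyone else. Pressure is $\delta=1/2$: the college pays half of what society, given the available information, expects to lose from each decision.

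**Full disclosure.** The college admits fencers above 30 and others above 70. Society objects to the admitted fencers in $(30,50)$ and the rejected non-fencers in $(50,70)$. Its expected loss is 2.

**A better mandate.** Disclose everything about the other students, but report only which of two pools a disputed student belongs to:

| Pool | Fencers | Others | Mean score | College's decision |
|---|---|---|---|---|
| 0 | $(30,35)$ | $(50,65)$ | 51.25 | Reject |
| 1 | $(35,50)$ | $(65,70)$ | 48.75 | Admit |

Society mildly disagrees with both decisions. The effective bars are now 35 and 65, exactly those of a fully informed college with $\delta=1$. Society's loss falls to $9/8$, and the college's payoff rises by $1/4$.

**Why not look inside the pools?** Consider a fencer with a score of 32. She is worth 12 to the college and $-18$ to society. Under full disclosure, admitting her costs 9 in disagreement, so she gets in. Extracting her from pool 0 costs the same 9. But it also makes the remaining rejected students look better, by 18 in total, which costs another 9. The college pays twice for one decision, and it prefers not to know.

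## 3. A Model of Mandates under Social Pressure

### 3.1. Model Primitives

**Types.** A student has an observable $x\in\mathbb R$ and a hidden pair $(c,s)\in J^2$, where $J$ is a compact interval. Admission gives the college $x+c$ and society $x+s$. Rejection gives both zero.

**Information.** A signal is any random variable jointly distributed with $(c,s)$. Society chooses a mandate $M$. The college then chooses a signal $Z=(M,M')$, where $M'$ may be arbitrarily correlated with $(c,s,M)$. Both parties observe $x$ and $Z$, and the college decides $A\in\{0,1\}$. Hats denote expectations given this information.

**Payoffs.** Write $v^+=\max\{v,0\}$ and $v^-=(-v)^+$. Society's disagreement is
$$d=(x+\hat s)^+-A(x+\hat s).$$
The college maximizes $\mathbb E[A(x+c)-\delta d]$, where $\delta>0$. Society's payoff is $\mathbb E[A(x+s)]$, and its *loss* is the shortfall from $\mathbb E[(x+s)^+]$.

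An outcome $(Z,A)$ is *implementable* if it is optimal for the college under some mandate. An *optimal mandate* implements society's best implementable outcome.

**Two settings.** With *tailored information*, both parties' signals may depend on $x$. The problem then separates across observables, so I fix $x$ and normalize it to zero. With *common information*, $x$ is independent of $(c,s)$ and of all signals, although the decision may depend on it. These settings correspond to DFK's baseline model and their model of affirmative action, respectively.

### 3.2. Discussion of the Model

A mandate could be a report from a testing agency that the college must accept. Society cannot forbid further inquiry, perhaps because essays and interviews are hard to police. Section 5.2 considers the opposite instrument.

The college here has more ways to acquire information than DFK's college. Only the upper bounds on society's payoff use this freedom. The outcomes I construct remain implementable when the college has fewer ways to learn more.

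### 3.3. Stable Signals

Let
$$u=\frac{c+\delta s}{1+\delta},$$
so that $x+u$ is DFK's ex-post utility. Given its information, the college's payoff is
$$(1+\delta)A(x+\hat u)-\delta(x+\hat s)^+. \tag{1}$$
It therefore admits if $x+\hat u>0$ and rejects if $x+\hat u<0$. The last term in (1) does not depend on the decision and acts as a cost of information.

Call $Z$ *stable* if no signal that includes $Z$ gives the college a higher payoff.

**Lemma 1.** *An outcome $(Z,A)$ is implementable if and only if $Z$ is stable and $A$ maximizes (1).*

Indeed, any refinement of the college's chosen signal was available to it, and a stable signal can simply be mandated. Full disclosure is stable. Since it is always available, the college weakly prefers every implementable outcome to it.

## 4. Optimal Mandates

### 4.1. Tailored Information

Let $A_\lambda$ be the decision of a fully informed college facing pressure $\lambda$. It admits if $c+\lambda s>0$, rejects if $c+\lambda s<0$, and breaks ties as society would. Define
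$$S(\lambda)=\mathbb E[A_\lambda s],\qquad L_1=\mathbb E[A_\delta s^-],\qquad L_0=\mathbb E[(1-A_\delta)s^+].$$
Under full disclosure society gets $S(\delta)$. It loses $L_1$ from unwanted admissions and $L_0$ from unwanted rejections. Call a student *disputed* if $s(c+\delta s)<0$.

**Proposition 1.** *With tailored information, society's maximal payoff is $S(\delta)+\Gamma$, where*
$$\Gamma=\min\{S(2\delta)-S(\delta),\;L_0,\;L_1\}.$$
*An optimal mandate discloses $(c,s)$ for undisputed students and otherwise discloses only that the student is disputed. For some $\lambda\in[\delta,2\delta]$, the college responds by admitting students with $c+\lambda s>0$ and rejecting those with $c+\lambda s<0$. If the first term attains the minimum, one can take $\lambda=2\delta$.*

The first term reflects the double payment in the example. Moving a student affects the pool she leaves and the pool she joins, and there is no third payment. The other two terms reflect that the double payment requires society to object to both pools. Each corrected decision weakens both objections, and the process stops when one of them runs out.

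**Corollary 1.** *With tailored information, full disclosure is optimal if and only if $L_0=0$, $L_1=0$, or $S(2\delta)=S(\delta)$. No mandate removes more than half of society's full-disclosure loss.*

In DFK's baseline, both utilities increase in a single hidden score. At each observable the college is either too selective or too lenient, so $L_0L_1=0$. Test mandatory is then optimal among all mandates. That conclusion can fail as soon as the two parties rank students differently.

**What must society know?** Suppose both $\{c>0>s\}$ and $\{s>0>c\}$ have positive probability. Then one mandate, which pools the students with $cs<0$ and discloses the rest, attains $S(2\delta)$ for every sufficiently small $\delta$. Also, Proposition 1 does not rely on favorable tie-breaking when $(c,s)$ has a density. The Appendix verifies both claims.

### 4.2. Common Information

Let $x$ have a finite mean, and let $-x$ have a density $f$ that is continuous and positive on $J$. Define
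$$k=\sqrt{\frac{\delta}{1+\delta}},\qquad G(v)=\mathbb E[(x+v)^+],\qquad D(s,v)=G(s)-G(v)-G'(v)(s-v).$$
Then $G''=f$ on $J$. Averaging over $x$ gives
$$\text{college's payoff}=(1+\delta)\,\mathbb E[G(\hat u)-k^2G(\hat s)],\qquad \text{society's loss}=\mathbb E[D(s,\hat u)]. \tag{2}$$
Say that observables are *uniform* if $f$ is constant on $J$, as in DFK.

**Lemma 2.** *With common information, if $Z$ is stable, there is a function $\rho$ of $Z$ such that, almost surely,*
$$u-\hat u=-\rho\,(s-\hat s)\qquad\text{and}\qquad \rho^2f(\hat u)\le k^2f(\hat s).$$
*With uniform observables, these conditions are also sufficient for stability.*

Every pool must thus lie on a line. Otherwise the college could learn something useful without moving society's assessment. Along the line, further information must move society's assessment enough to deter the college.

For the rest of this subsection, observables are uniform. Then $D(s,v)=f\,(s-v)^2/2$. Society's gain over full disclosure from a stable signal is
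$$\frac f2\,\mathbb E\big[\operatorname{Var}(s-u\mid Z)-\operatorname{Var}(s\mid Z)\big]=\frac f2\,\mathbb E\big[\rho(2+\rho)\operatorname{Var}(s\mid Z)\big],\qquad |\rho|\le k. \tag{3}$$
Society gains from pools with $\rho>0$, within which the college would like to favor the students that society likes least.

Setting $\rho=k$ everywhere means disclosing $u+ks$. Dividing by $1+k$ gives the *composite score*
$$I=(1-k)\,c+k\,s.$$
By comparison, a fully informed college ranks students by $u=(1-k^2)c+k^2s$.

It is not evident that the composite is optimal. A smaller $\rho$ might allow pools with more variance, and society may use different slopes in different pools or randomize. Let $m(i)=\mathbb E[s\mid I=i]$. The *slope condition* is that, for all $i<i'$ in a set of probability one,
$$\frac{m(i')-m(i)}{i'-i}\le \ell:=1+\frac1{k(2+k)}. \tag{4}$$

**Proposition 2.** *Consider common information and uniform observables.*

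1. *For every distribution of $(c,s)$, the composite score is stable. Relative to full disclosure, it leaves the college indifferent and raises society's payoff by $\frac f2k(2+k)\,\mathbb E[\operatorname{Var}(s\mid I)]$.*
2. *Under the slope condition, the composite score is an optimal mandate, and every optimal outcome has the same admissions almost surely.*
3. *Suppose $(c,s)$ is supported on a compact convex set with nonempty interior and has a continuous positive density there. Then the composite score is optimal only if the slope condition holds.*
4. *Suppose $(c,s)$ is elliptically distributed with nonsingular covariance and the slope condition fails. Then disclosing $(1-w)c+ws$ is optimal for some $w\in(k^2,k)$.*

Since $\ell>4/3$, the slope condition holds whenever one more point of the composite predicts at most $4/3$ more points of society's valuation. It also makes $\mathbb E[u\mid I]=(1+k)I-km(I)$ strictly increasing. At each observable, the college therefore ranks students as it would under full disclosure with pressure
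$$\frac{k}{1-k}=\delta+\sqrt{\delta(1+\delta)}.$$
This exceeds $2\delta$. There is no conflict with Proposition 1, because the college can no longer confine its inquiries to the observables at which they are most useful.

The college's indifference is easily broken. With any weight in $(k^2,k)$, it strictly loses from information that moves posterior means. If $(c,s)$ has a density, society's gain converges to that in part 1 as the weight approaches $k$, by Lemma 3 in the Appendix.

**Should society require the test?** Let $y\in\{0,1\}$ indicate membership in a group that the college favors. Following DFK, set $s=t$ and $c=t+\beta y-c_0$, with $\beta>0$. If society mandates the score $t$, further information is free to the college, and the full-disclosure outcome results.

**Corollary 2.** *With common information and uniform observables, let $t=\xi-\Delta y$, where $\xi$ is bounded, independent of $y$, and has a log-concave density. If $\Delta\le(1-k)\beta$, it is optimal to mandate only*
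$$t+(1-k)\beta y.$$
*This is strictly better than mandating $t$ unless it perfectly reveals $y$.*

A society that puts no value on group membership thus builds a group bonus into the score. Its bonus is smaller, by a factor of $1+k$, than the one the college would apply to raw scores.

## 5. Further Results

### 5.1. Non-Uniform Observables

The exact weight in Proposition 2 uses uniformity. The orders of magnitude do not. Let $\Lambda^F(\delta)$ be society's loss under full disclosure, and let $\Lambda^*(\delta)$ be the infimum of its loss over implementable outcomes. Let $b=c-s$ be the college's bias.

**Proposition 3.** *Consider common information, with $f$ continuous and positive on $J$, and suppose $(c,s)$ has a density.*

1. *As $\delta\to0$, $\Lambda^F(0)-\Lambda^F(\delta)=O(\delta)$, whereas $\Lambda^F(0)-\Lambda^*(\delta)$ lies between two positive multiples of $\sqrt\delta$.*
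2. *As $\delta\to\infty$,*
$$\delta^2\Lambda^F(\delta)\to\tfrac12\,\mathbb E\Big[f(s)\big(\mathbb E[b\mid s]^2+\operatorname{Var}(b\mid s)\big)\Big],$$
$$\delta^2\Lambda^*(\delta)\to\tfrac12\,\mathbb E\Big[f(s)\big(\mathbb E[b\mid s]^2+\tfrac14\operatorname{Var}(b\mid s)\big)\Big].$$

Mandates therefore amplify weak pressure without bound. Under strong pressure the factor of two returns. The best mandates halve the distortion from the part of the bias that $s$ does not predict, and they leave the predictable part unchanged.

### 5.2. Bans

Return to tailored information and reverse the instrument. Under a *ban*, society chooses a signal and the college may use only garblings of it. Let
$$P=\max\{\mathbb E[As]:\ \mathbb E[Ac]\ge(\mathbb Ec)^+\},$$
where the maximum is over all randomized decision rules. This is the value of persuading a college that faces no pressure (Kamenica and Gentzkow 2011).

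**Proposition 4.** *With tailored information, if $P\ge(\mathbb Es)^+$, the best ban gives society exactly $P$, for every $\delta\ge0$.*

The hypothesis says that such persuasion is at least as good as admitting everyone or no one. In that case pressure adds nothing to the best ban, since a college that may pool freely escapes it. Bans can still outperform mandates, but they work by withholding information, whereas mandates work through pressure.

## 6. Conclusion

A college under social pressure values not knowing, and society can use that to obtain better admissions. With tailored information, the gain is at most that from doubling pressure. With common information, uniform observables, and the slope condition, the best mandate replaces society's weight in the college's ranking by its square root.

I have not found the optimal common mandate for non-elliptical distributions that violate the slope condition. For non-uniform observables I have only asymptotic results. The analysis also assumes that society knows the college's preferences and sees whatever the college learns. A college that could secretly look inside a pool would face different incentives.

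# Appendix

## A. Proofs

### A.1. Proofs for Section 4.1

**Proof of Proposition 1.**

*Upper bound.* Let $(Z,A)$ be implementable. Appending the college's randomization to $Z$ changes no posterior, so assume that $A$ is a function of $Z$.

Take any $h(c,s,Z)\in[0,1]$ that vanishes outside $\{A=0,\ s<0\}$. The college could flag a student with probability $h$, admit the flagged students, and leave all other decisions unchanged. Stability implies
$$\mathbb E[h(c+\delta s)]\le\delta\,\mathbb E\Big[\big(\hat s+\mathbb E[h|s|\mid Z]\big)^+-\hat s^+\Big]. \tag{5}$$
The left side is the net gain on flagged students. The right side is the added disagreement cost on those still rejected.

The right side is at most $\delta\,\mathbb E[h|s|]$, so $\mathbb E[h(c+2\delta s)]\le0$ for every such $h$. Hence, almost surely,
$$A_{2\delta}=0\quad\text{on }\{A=0,\ s<0\}. \tag{6}$$
Next let $K>0$ bound $|s|$. Take $h=|\hat s|/K$ on $\{A=0,\ s<0,\ \hat s<0,\ c+\delta s>0\}$ and $h=0$ elsewhere. The right side of (5) is then zero, so that event is null. Thus
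$$A_\delta=0\quad\text{on }\{A=0,\ s<0,\ \hat s<0\}. \tag{7}$$

Replacing $(c,s,A)$ by $(-c,-s,1-A)$ changes each party's payoff only by a constant. So (6) also gives $A_{2\delta}=1$ on $\{A=1,\ s>0\}$. Outside these two events, $A$ minimizes $As$. Therefore $As\le A_{2\delta}s$ almost surely, and $\mathbb E[As]\le S(2\delta)$.

To show that $\mathbb E[(A-A_\delta)s]\le L_0$, split according to three events determined by $Z$:

- On $\{A=1\}$, we have $(A-A_\delta)s\le(1-A_\delta)s^+$.
- On $\{A=0,\ \hat s<0\}$, (7) gives $(A-A_\delta)s=-A_\delta s\le0$.
- On $\{A=0,\ \hat s\ge0\}$, we have $\mathbb E[-A_\delta s\mid Z]\le\mathbb E[(1-A_\delta)s\mid Z]\le\mathbb E[(1-A_\delta)s^+\mid Z]$.

Taking expectations gives the bound $L_0$. Symmetry gives the bound $L_1$.

*Attainment.* Let $B$ be the event that the student is disputed. On $B$, put $r=-c/s$, so that $r>\delta$. For $\lambda\ge\delta$,
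$$S(\lambda)-S(\delta)=\mathbb E\big[|s|\,\mathbf 1_{B\cap\{r\le\lambda\}}\big].$$
We can therefore choose $\lambda\in[\delta,2\delta]$ and an event $R$ with
$$B\cap\{r<\lambda\}\subseteq R\subseteq B\cap\{r\le\lambda\},\qquad \mathbb E[|s|\mathbf 1_R]=\Gamma,$$
randomizing at $r=\lambda$ if necessary. Take $\lambda=2\delta$ if $\Gamma=S(2\delta)-S(\delta)$.

Let $A$ reverse $A_\delta$ on $R$ and agree with it elsewhere. Then $A$ maximizes $A(c+\lambda s)$ pointwise, society gets $S(\delta)+\Gamma$, and
$$\mathbb E[As\mathbf 1_B]=\Gamma-L_1\le0,\qquad \mathbb E[(1-A)s\mathbf 1_B]=L_0-\Gamma\ge0. \tag{8}$$

It remains to show that learning only $A$, and following it, is a best response to the stated mandate. Outside $B$, the type is known and $A_\delta$ is optimal.

For any $\alpha_0,\alpha_1\in[0,1]$, disagreement under any response $(Z',A')$ satisfies
$$d\ge\alpha_0(1-A')\hat s-\alpha_1A'\hat s.$$
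Since $Z'$ reveals whether $B$ occurs, the college's payoff on $B$ is at most
$$\mathbb E\Big[\Big(A'\big(c+\delta(\alpha_0+\alpha_1)s\big)-\delta\alpha_0s\Big)\mathbf 1_B\Big]. \tag{9}$$
Choose the weights so that $\delta(\alpha_0+\alpha_1)=\lambda$, as follows. If $\lambda=2\delta$, take both equal to one. Otherwise $\Gamma=L_j$ for some $j\in\{0,1\}$; take $\alpha_j=\lambda/\delta-1$ and $\alpha_{1-j}=1$.

Then $A$ maximizes (9). By (8), the bound on $d$ holds with equality under the proposed response: society weakly objects to each pool, and any pool with weight below one has $\hat s=0$. The response is therefore optimal. ∎

Corollary 1 follows from the formula for $\Gamma$ and from $\Gamma\le(L_0+L_1)/2$.

**The claims following Corollary 1.** Every best response must maximize (9) on $B$ and $A'(c+\delta s)$ outside it. With a density, this determines admissions almost surely.

For the mandate that does not depend on $\delta$, replace $B$ by $\{cs<0\}$ and take $A=A_{2\delta}$. As $\delta\to0$, the two expectations in (8) converge to $\mathbb E[s\mathbf 1_{\{c>0>s\}}]<0$ and $\mathbb E[s\mathbf 1_{\{s>0>c\}}]>0$. For small $\delta$, the same verification thus applies with $\alpha_0=\alpha_1=1$.

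### A.2. Proofs for Section 4.2

**Proof of Lemma 2.** Let $Z$ be stable, and let $\varphi(c,s,Z)$ be bounded with $\mathbb E[\varphi\mid Z]=0$. For small $\varepsilon$, add a binary signal whose outcomes have probabilities $(1\pm\varepsilon\varphi)/2$. Given $Z$, the outcomes are equally likely and move $(\hat u,\hat s)$ by $\pm\varepsilon(\mathbb E[\varphi u\mid Z],\mathbb E[\varphi s\mid Z])$. By (2), the college's payoff changes by
$$\frac{(1+\delta)\varepsilon^2}{2}\,\mathbb E\Big[f(\hat u)\,\mathbb E[\varphi u\mid Z]^2-k^2f(\hat s)\,\mathbb E[\varphi s\mid Z]^2\Big]+o(\varepsilon^2).$$
We may multiply $\varphi$ by the indicator of any event determined by $Z$. Stability therefore requires, almost surely,
$$f(\hat u)\,\mathbb E[\varphi u\mid Z]^2\le k^2f(\hat s)\,\mathbb E[\varphi s\mid Z]^2. \tag{10}$$

Set $\rho=-\operatorname{Cov}(u,s\mid Z)/\operatorname{Var}(s\mid Z)$, with $\rho=0$ when the variance vanishes. The residual $\zeta=u-\hat u+\rho(s-\hat s)$ is conditionally uncorrelated with $s$. Taking $\varphi=\zeta/(1+|\rho|)$ in (10) gives $\mathbb E[\zeta^2\mid Z]=0$. Taking $\varphi=s-\hat s$ then gives the bound on $\rho$.

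Conversely, suppose the conditions hold and $f$ is constant. The posterior means under any refinement satisfy $\hat u'-\hat u=-\rho(\hat s'-\hat s)$. The college's payoff changes by
$$\frac{(1+\delta)f}{2}\,\mathbb E\big[(\rho^2-k^2)(\hat s'-\hat s)^2\big]\le0. \tag{11}$$
∎

**Proof of Proposition 2.**

*Part 1.* The composite has $\rho=k$. Apply Lemma 2, (11), and (3).

For the other parts, define for $q\in(0,k]$
$$I_q=\frac{u+qs}{1+q},\qquad \ell_q=\frac{(1+q)^2}{q(2+q)},$$
so that $I_k=I$ and $\ell_k=\ell$. Given a stable $Z$, put $\tau=(q-\rho)/(1+q)$. Lemma 2 gives
$$I_q-\mathbb E[I_q\mid Z]=\tau(s-\hat s). \tag{12}$$
Since $1+\rho=(1+q)(1-\tau)$, expanding both sides verifies that
$$\rho(2+\rho)=q(2+q)(1-\ell_q\tau)^2-\ell_q\tau^2. \tag{13}$$

*Part 2.* Take $q=k$, let $Z$ be any stable signal, and put $e=s-m(I)$. I claim that, almost surely,
$$\rho(2+\rho)\operatorname{Var}(s\mid Z)\le k(2+k)\operatorname{Var}(e\mid Z), \tag{14}$$
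with strict inequality unless $\tau\operatorname{Var}(s\mid Z)=0$.

If $\rho<0$, this holds because $\rho(2+\rho)<0$. If $\rho\ge0$, then $0\le\ell\tau\le(1+k)/(2+k)<1$. Take two conditionally independent draws given $Z$. By (12), their composites differ by $\tau(s'-s)$. The slope condition then gives
$$|e'-e|\ge(1-\ell\tau)|s'-s|.$$
A variance is half the expected squared difference between independent draws. Hence $\operatorname{Var}(e\mid Z)\ge(1-\ell\tau)^2\operatorname{Var}(s\mid Z)$, and (13) proves the claim.

Now
$$\mathbb E[\operatorname{Var}(e\mid Z)]\le\mathbb E[e^2]=\mathbb E[\operatorname{Var}(s\mid I)].$$
Together with (3) and (14), this proves optimality.

Equality requires $\tau\operatorname{Var}(s\mid Z)=0$ and $\mathbb E[e\mid Z]=0$. By (12), the first says that $Z$ determines $I$. The second then gives $\hat s=m(I)$. Thus $\hat u=(1+k)I-km(I)$, and admissions coincide with those under the composite.

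*Part 3.* Work in the coordinates $(I,s)$. On the interior of the range of $I$, the function $m$ is continuous and its graph lies in the interior of the support. Suppose (4) fails. Then some chord of this graph has slope $\sigma>\ell$. Repeated bisection gives arbitrarily short subintervals $[i_-,i_+]$ whose chords have slope $\sigma'\ge\sigma$.

Fix $\theta>0$ with $\theta<k/(1+k)$ and $\theta<2(1-\ell/\sigma)$. Define
$$H=\frac{m(i_+)-m(i_-)}{2\theta}>0,\qquad p_\pm=\big(i_\pm,\ m(i_\pm)\pm(1-\theta)H\big).$$
For a short enough subinterval, both points lie in the interior of the support. Their $s$-coordinates differ by $2H$, and their composites differ by $2H\tau$, where $\tau=\theta/\sigma'<\theta$.

An equally weighted pool of $p_-$ and $p_+$ thus has $\operatorname{Var}(s)=H^2$ and $\rho=k-(1+k)\tau\in(0,k)$. Moreover,
$$\rho(2+\rho)=(1+k)^2(1-\tau)^2-1\ge k(2+k)(1-2\ell\theta/\sigma)>k(2+k)(1-\theta)^2. \tag{15}$$

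Translate both points by a common vector drawn uniformly from a small disc, and let $\nu$ be the resulting distribution of a member of the pair. Its density $\psi$ relative to the prior is bounded. For small $\varepsilon$, form a signal that puts mass $\varepsilon$ into these translated pairs and discloses $I$ for everyone else. By Lemma 2 it is stable.

Among the remaining students, the conditional mean of $e=s-m(I)$ given $I$ is
$$-\frac{\varepsilon\,\mathbb E[\psi e\mid I]}{1-\varepsilon\,\mathbb E[\psi\mid I]}=O(\varepsilon),$$
uniformly. By (3), society's gain over the composite is therefore $f/2$ times
$$\varepsilon\Big(\rho(2+\rho)H^2-k(2+k)\int e^2\,d\nu\Big)+O(\varepsilon^2).$$
As the disc shrinks, $\int e^2d\nu\to(1-\theta)^2H^2$. Fix a small enough disc and then take $\varepsilon$ small. By (15), the gain is positive.

*Part 4.* For an elliptical distribution, $\mathbb E[s\mid I_q]$ is affine with slope $\operatorname{Cov}(s,I_q)/\operatorname{Var}(I_q)$. This slope is continuous and bounded in $q$, and it exceeds $\ell_q$ at $q=k$. Since $\ell_q\to\infty$ as $q\to0$, it equals $\ell_q$ at some $q\in(0,k)$.

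For that $q$, let $e=s-\mathbb E[s\mid I_q]$. For every stable $Z$, (12) gives $\operatorname{Var}(e\mid Z)=(1-\ell_q\tau)^2\operatorname{Var}(s\mid Z)$, whatever the sign of $\tau$. By (3) and (13), society's gain is at most $\frac f2q(2+q)\mathbb E[e^2]$. The stable signal $I_q$ attains this bound. Its weight on $s$ is $w=(k^2+q)/(1+q)\in(k^2,k)$. ∎

**Proof of Corollary 2.** Up to a constant, $I=\xi+((1-k)\beta-\Delta)y$. The coefficient on $y$ is nonnegative, so log-concavity makes $\Pr(y=1\mid I=i)$ nondecreasing. Up to a constant,
$$m(i)=i-(1-k)\beta\Pr(y=1\mid I=i).$$
Its chords have slope at most $1<\ell$, so Proposition 2 applies. The gain is positive unless $\operatorname{Var}(s\mid I)=(1-k)^2\beta^2\operatorname{Var}(y\mid I)$ vanishes almost surely. ∎

### A.3. Proofs for Section 5

**Lemma 3.** *If $(X,Y)$ is bounded and has a density, then $\mathbb E[Y\mid X+\eta Y]\to\mathbb E[Y\mid X]$ in $L^2$ as $\eta\to0$.*

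**Proof.** The density of $(X+\eta Y,Y)$ is a shear of that of $(X,Y)$, so it converges to it in $L^1$. Because $Y$ is bounded, the least mean squared error in predicting $Y$ from the first coordinate also converges.

For bounded continuous $\varphi$, the error of the predictor $\varphi(X+\eta Y)$ converges to that of $\varphi(X)$. Subtracting the least errors gives
$$\big\|\mathbb E[Y\mid X+\eta Y]-\varphi(X+\eta Y)\big\|_2\to\big\|\mathbb E[Y\mid X]-\varphi(X)\big\|_2.$$
The right side can be made arbitrarily small, and $\varphi(X+\eta Y)\to\varphi(X)$ in $L^2$. ∎

**Proof of Proposition 3.** Let $\underline f$ and $\bar f$ be the minimum and maximum of $f$ on $J$.

*Part 1.* The function $D$ is Lipschitz on $J^2$, and $|u-c|=O(\delta)$. This gives the claim about $\Lambda^F$. By Lemma 2, $|\hat u-u|=O(\sqrt\delta)$ uniformly over stable signals, which gives the upper bound on society's gain.

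For the lower bound, let $\rho=k(\underline f/\bar f)^{1/2}$ and mandate $Z=u+\rho s$. Along each of its level lines in $J^2$, the function $G(u)-k^2G(s)$ has second derivative $\rho^2f(u)-k^2f(s)\le0$. So $Z$ is stable. Using $\hat u-u=\rho(s-\hat s)$, society's gain over full disclosure is
$$\mathbb E\int_u^{\hat u}f(v)(s-v)\,dv=\rho\,\mathbb E\big[f(\hat u)\operatorname{Var}(s\mid Z)\big]+o(\rho).$$
The signal is equivalent to $c+\eta s$ with $\eta\to0$. By Lemma 3, $\mathbb E[\operatorname{Var}(s\mid Z)]\to\mathbb E[\operatorname{Var}(s\mid c)]>0$. The gain is thus at least a positive multiple of $\sqrt\delta$.

*Part 2.* Put $\varepsilon=1/(1+\delta)$ and $\bar b=\mathbb E[b\mid s]$. Then $u=s+\varepsilon b$, and a Taylor expansion of $D(s,u)$ gives the limit for $\Lambda^F$.

For the upper bound on $\Lambda^*$, fix $\rho\in(0,1)$ and mandate $u+\rho s$. Under every signal, $|\hat u-\hat s|\le\varepsilon|J|$. For large $\delta$, we have $\rho^2f(\hat u)\le k^2f(\hat s)$ throughout this convex region. The mandate is therefore stable, as in part 1. It satisfies
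$$\hat u-s=\varepsilon\Big(\hat b+\frac{b-\hat b}{1+\rho}\Big).$$
It is equivalent to $s+\varepsilon b/(1+\rho)$, so $\hat b\to\bar b$ in $L^2$ by Lemma 3. Its loss divided by $\varepsilon^2$ converges to
$$\tfrac12\,\mathbb E\Big[f(s)\Big(\bar b^2+\frac{\operatorname{Var}(b\mid s)}{(1+\rho)^2}\Big)\Big].$$
Now let $\rho\uparrow1$.

For the lower bound, take any sequence $\delta\to\infty$ and stable signals whose losses are at most $\Lambda^F(\delta)$. The loss decomposes as
$$\mathbb E[D(s,\hat u)]=\mathbb E[D(\hat s,\hat u)]+\mathbb E[D(s,\hat s)].$$
It is $O(\varepsilon^2)$, so $\hat s\to s$ in $L^2$.

Since $\hat u-\hat s=\varepsilon\hat b$, Lemma 2 gives $|\rho|\le1+o(1)$ uniformly. It also gives $\varepsilon(b-\hat b)=-(1+\rho)(s-\hat s)$. Hence
$$|s-\hat s|\ge\frac{\varepsilon|b-\hat b|}{2+o(1)}.$$
As $D(\cdot,\hat s)$ increases with distance on either side of $\hat s$, the loss divided by $\varepsilon^2$ is at least
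$$\tfrac12\,\mathbb E\Big[f(\hat s)\big(\hat b^2+\tfrac14(b-\hat b)^2\big)\Big]-o(1)=\tfrac12\,\mathbb E\Big[f(\hat s)\big(\tfrac14b^2+\tfrac34\hat b^2\big)\Big]-o(1).$$
For every continuous $\varphi$ on $J$,
$$\mathbb E[f(\hat s)\hat b^2]\ge\mathbb E\big[f(\hat s)\big(2\varphi(\hat s)b-\varphi(\hat s)^2\big)\big]\to\mathbb E\big[f(s)\big(2\varphi(s)\bar b-\varphi(s)^2\big)\big].$$
The supremum of the limit over $\varphi$ is $\mathbb E[f(s)\bar b^2]$. Substituting, and using $\mathbb E[b^2\mid s]=\bar b^2+\operatorname{Var}(b\mid s)$, gives the stated bound. ∎

**Proof of Proposition 4.** Suppose the college's signal reveals only its decision $A$, and write $S=\mathbb E[As]$. Expected disagreement is then $(-S)^++(\mathbb Es-S)^+$, which is zero if $S\ge(\mathbb Es)^+$.

Let $A$ attain $P$, and ban everything except the signal $A$. Following it causes no disagreement. It also maximizes the college's underlying utility among feasible rules, because $\mathbb E[Ac]\ge0\ge\mathbb E[(1-A)c]$. So society can obtain $P$.

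Conversely, suppose the college's best response $A$ to some ban gives society $S>P$. By the definition of $P$, we have $\mathbb E[Ac]<(\mathbb Ec)^+$. The college could replace $A$, with small probability, by its preferred constant decision, and observe only the resulting decision. This is a feasible garbling and strictly raises its underlying utility. Since $S>(\mathbb Es)^+$, it causes no disagreement. That contradicts the optimality of $A$. ∎
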